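# Faster Matrix Completion With Radius Constraints Over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a matrix with missing entries, we ask for a vector within Hamming distance $d$ of every row. This problem is also called Closest String with Wildcards. Koana, Froese, and Niedermeier solved it over arbitrary alphabets in $O^*((d+1)^{d+k})$ time, where $k$ bounds the number of missing entries per row. We lower the base from $d+1$ to $(1+o(1))\,d/e$ with a deterministic polynomial-space algorithm. For $k=0$, this also improves the $O^*(d^d)$ bound for Closest String from 2003. Our algorithm lists all minimal solutions, and for this task the base $d/e$ is unconditionally optimal. The main ingredient is an asymptotic extension of Bregman's bound from perfect matchings to rainbow minimal transversals of hypergraphs.

## 1 Introduction

A collection of data records is often summarized by a single vector that is close to all of them. If some measurements are absent, then one may fill them in so that such a center exists. We study the following problem of Koana, Froese, and Niedermeier [11], in which $*$ marks a missing entry and $\delta$ is the Hamming distance on the known entries.

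> **Constraint Radius Matrix Completion (ConRMC)**
> **Input:** A matrix $\mathbf S\in(\Sigma\cup\{*\})^{n\times\ell}$ and $d_1,\dots,d_n\in\mathbb N$.
> **Question:** Does some $v\in\Sigma^\ell$ satisfy $\delta(v,\mathbf S[i])\le d_i$ for all $i\in[n]$?

Let $d=\max_i d_i$, and let $k$ be the maximum number of missing entries in a row. The case of equal distance bounds is called MinRMC. If in addition $k=0$, then it is Closest String. In the variant MinLRMC, the center must be a completion of an input row.

**Related work.** Gramm, Niedermeier, and Rossmanith [7] solved Closest String in $O^*(d^d)$ time. To our knowledge, this is still the best bound that does not depend on the alphabet. Later work concerns small alphabets. Ma and Sun [15] achieved $O^*((16|\Sigma|)^d)$ time, Chen, Ma, and Wang [4] lowered the base, and Fischer and Habib [6] recently reached randomized $O^*(4^d)$ time for binary strings.

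Hermelin and Rozenberg [8] began the parameterized study of the problem with missing entries. Koana et al. [11] solved ConRMC in $O^*((d+1)^{d+k})$ time, and also in $O^*(2^{4d+k}|\Sigma|^{d+k})$ time.

Lokshtanov, Marx, and Saurabh [13] excluded $O^*(d^{o(d)})$ time for Closest String under the Exponential Time Hypothesis. Preprints by OpenAI and Anthropic now report that this hypothesis fails (see [12, 16]). Their algorithms concern SAT of fixed clause width, and we know of no consequence for Closest String with growing radius.

**Our contributions.** Table 1 lists our bounds. The main result (Theorem 6) is that ConRMC can be solved deterministically, in polynomial space and over any alphabet, in time
$$O^*\big(\gamma_d^{\,d+k}\big),\qquad\text{where}\quad \gamma_d=\Big(1+O\Big(\frac{\log\log d}{\log d}\Big)\Big)\frac de .$$
This saves a factor of $(e-o(1))^{d+k}$ over [11], uniformly in $k$.

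| Problem | Previous bound | New bound | Reference |
|---|---|---|---|
| ConRMC | $(d+1)^{d+k}$ [11] | $\gamma_d^{\,d+k}$ | Theorem 6 |
| Closest String | $d^d$ [7] | $d!\cdot 2^{o(d)}$ | Corollary 7 |
| ConRMC | $(d+1)^\ell$ [11] | $\gamma_d^{\,\ell}$ | Corollary 5 |
| MinLRMC | $(d+1)^k$, implicit in [11] | $\gamma_d^{\,k}$ | Corollary 5 |

*Table 1: Running times over arbitrary alphabets, up to polynomial factors.*

Our algorithm lists all minimal solutions, and for every $d$ and $k$ there can be at least $((d+1)/e)^{d+k+1}$ of them (Proposition 8). This optimality statement concerns listing only. For constant $d$, we note that the reported SAT algorithms make the decision problem subexponential in $k$ (Proposition 9).

The improvement is asymptotic in $d$. We have not optimized the constants or the polynomial factor.

## 2 Preliminaries

We write $\mathbf S[i]$ for row $i$ and $\mathbf S[i,j]$ for its $j$-th entry. We may assume $|\Sigma|\le n\ell$. The $O^*$-notation hides polynomial factors, and bounds involving $\gamma_d$ are for $d\ge3$.

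As in [11], we use a dummy symbol $\diamond\notin\Sigma$. Vectors $x,y$ *differ* in column $j$ if $x[j]\ne y[j]$. This is a *mismatch* if neither entry is $*$, and $\delta(x,y)$ counts the mismatches. A vector $v\in(\Sigma\cup\{\diamond\})^\ell$ is *feasible* if $\delta(v,\mathbf S[i])\le d_i$ for all $i$. Overwriting a dummy preserves feasibility, so it suffices to find a feasible vector.

Let $u$ be $\mathbf S[1]$ with every $*$ replaced by $\diamond$. Write $v'\preceq v$ if $v'[j]\in\{u[j],v[j]\}$ for all $j$. A *minimal solution* is a $\preceq$-minimal feasible vector. It has dummies only where $u$ does.

Put $N=d+k$, and let $D_i$ be the set of columns where $\mathbf S[i]$ and $u$ differ. A feasible vector differs from $u$, and from each row, in at most $N$ columns. Hence $|D_i|\le2N$ in every Yes-instance.

**Hypergraphs.** A *transversal* is a vertex set meeting every edge. Each vertex $z$ of an inclusion-minimal transversal $Z$ has a *private edge* $C$, meaning $C\cap Z=\{z\}$.

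In our hypergraphs, each vertex either has a color or is *free*. A vertex set is *rainbow* if no two of its vertices share a color. Adapting a term from [13], we call a hypergraph *$(w,w')$-thin* if every edge is rainbow and has at most $w$ colored and at most $w'$ free vertices.

## 3 Counting rainbow minimal transversals

Consider a thin hypergraph with $m$ colors and no free vertices. Branching shows that it has at most $w^m$ rainbow minimal transversals. If it consists of $m$ disjoint edges, then these transversals are the perfect matchings between edges and colors, and Bregman's theorem [3] gives the better bound $(w!)^{m/w}=((1+o(1))w/e)^m$. We prove the same asymptotic bound for arbitrarily many overlapping edges.

For $w'\ge w\ge e^{50}$, define
$$L=\ln w,\qquad q=\Big\lfloor\frac{L}{6\ln L}\Big\rfloor\ge2,\qquad \kappa=\frac{w}{L^5}\ge L,$$
$$\beta=\frac we\,e^{4/q+6/L},\qquad \Lambda=\frac{4L^{12}w'^2}{w}.$$

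Fix a $(w,w')$-thin hypergraph with color set $[m]$, and order its vertices and its edges. Let $\mathcal Z$ be the family of minimal transversals having exactly one vertex of each color and exactly $t$ free vertices. For $Z\in\mathcal Z$, let $C_j(Z)$ be the first private edge of its vertex of color $j$. For any $R,R'\subseteq[m]$, we call
$$y=\big(R,R',(C_j(Z))_{j\in R\cup R'}\big)$$
a *label* of $Z$, of *size* $|R|+|R'|$.

We first split $\mathcal Z$ by labels into classes that obey a Bregman-type bound. The potential function is modeled on Huber's self-reducible bound for the permanent [9]. Private edges play the role of the critical clauses of Paturi, Pudlák, and Zane [17].

**Lemma 1.** *One can assign to each $Z\in\mathcal Z$ one of its labels so that every label of size $r$ is assigned to at most*
$$\binom{m+t}{t}\,w'^{\,t}\,(w/e)^m\,e^{5m/L-\kappa r}$$
*members of $\mathcal Z$.*

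**Proof.** For each label $y$ we define a random experiment that outputs a vertex set. We then show that each $Z$ is a likely output for one of its labels. Put $\lambda=L^3$ and $\alpha=L^4/w\le 1$.

*The experiment.* For $j\in R\cup R'$, let $V_j$ be the color set of the edge that $y$ lists for $j$. There are $m+t$ steps, of which $t$ are chosen uniformly at random to be *free steps*. Start with $Y=\emptyset$. In each step, let $U$ be the set of colors absent from $Y$, and for $i\in U$ put
$$a_i=|\{j\in R: i\in V_j\}|,\qquad b_i=|\{j\in R'\setminus U: i\in V_j\}|,\qquad c_i=\lambda+\max\{0,a_i-b_i\}.$$
The *score* $\phi(C)$ of an edge is the sum of $1/c_i$ over the colors $i\in U$ occurring in $C$. Among the edges disjoint from $Y$, select the first edge $C$ of minimum score.

- In a free step, add a uniformly random free vertex of $C$ to $Y$.
- Otherwise, add one colored vertex of $C$, choosing the one of color $i\in U$ with probability $1/(c_i\phi(C))$.

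The experiment fails if the required edge or vertex does not exist. If it does not fail, it outputs the final set $Y$.

*The guided run.* Fix $Z\in\mathcal Z$, and let $V_j$ be the color set of $C_j(Z)$ for every $j\in[m]$. Given $R,R'$, consider the run for the corresponding label of $Z$ that always adds the first vertex of $C\cap Z$. By minimality, some edge is disjoint from $Y$ as long as $Y\subsetneq Z$. So this run is well defined, has exactly $t$ free steps, and outputs $Z$.

Let $\hat c_j$ and $\hat\phi_j$ be the values of $c_j$ and $\phi(C_j(Z))$ just before color $j$ is added. At that time $C_j(Z)$ is disjoint from $Y$, so the selected edge has score at most $\hat\phi_j$. The guided run therefore has probability at least
$$\binom{m+t}{t}^{-1}w'^{\,-t}e^{-\Gamma},\qquad\text{where}\quad\Gamma=\sum_{j\in[m]}(\ln\hat c_j+\ln\hat\phi_j).\tag{1}$$

The potential $\sum_{i\in U}\ln c_i$ starts at $\sum_i\ln(\lambda+a_i)$ and ends at zero. Adding color $j$ removes the term $\ln\hat c_j$. If $j\in R'$, then it also decrements $c_i$ for each $i\in (U\cap V_j)\setminus\{j\}$ with $b_i<a_i$. Such a decrement lowers the potential by at least $1/c_i$, which is the contribution of $i$ to $\hat\phi_j$.

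Every other term of $\hat\phi_j$ is at most $1/\lambda$ and has $i=j$ or $b_i\ge a_i$. Put $a_i'=|\{j\in R':i\in V_j\}|$. Over all $j\in R'$, color $i$ gives at most $\max\{0,a_i'-a_i\}$ terms with $i\ne j$ and $b_i\ge a_i$, since each of them increments $b_i$ and $b_i\le a_i'$. Consequently,
$$\sum_{j\in[m]}\ln\hat c_j+\sum_{j\in R'}\hat\phi_j\le\sum_i\ln(\lambda+a_i)+\frac1\lambda\Big(|R'|+\sum_i\max\{0,a_i'-a_i\}\Big).\tag{2}$$

*Choosing the label.* Put each color into $R$, and into $R'$, with probability $\alpha$, all independently. The guided run does not inspect whether $j\in R'$ before it adds color $j$. Thus $\hat\phi_j$ is independent of this event, and
$$\mathbb E\sum_{j\in R'}\hat\phi_j=\mathbb E\sum_{j\in[m]}\alpha\hat\phi_j .$$

Let $n_i=|\{j\in[m]:i\in V_j\}|$, so that $\sum_i n_i\le mw$. The variables $a_i,a_i'$ are independent and binomial with parameters $n_i,\alpha$. Hence
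$$\mathbb E\max\{0,a_i'-a_i\}=\tfrac12\mathbb E|a_i'-a_i|\le\sqrt{\alpha n_i}.$$
We now use $\ln\hat\phi_j\le\alpha\hat\phi_j-1-\ln\alpha$, inequality (2), and the concavity of the logarithm and the square root. With $r=|R|+|R'|$, they give
$$\mathbb E[\Gamma+\kappa r]\le m\Big(\ln\frac{\lambda+\alpha w}{\alpha}-1+\frac{\alpha+\sqrt{\alpha w}}{\lambda}+2\kappa\alpha\Big)\le m\Big(\ln\frac we+\frac5L\Big).$$

Assign to $Z$ a label for which $\Gamma+\kappa r$ is at most this value. By (1), the experiment for this label outputs $Z$ with probability at least the reciprocal of the claimed bound. The output probabilities of one experiment sum to at most one, which proves the lemma. ∎

There may be too many labels for a union bound. We show instead that few labels have large classes. The proof uses disjoint events in the manner of Bollobás's set-pair inequality [2]. It also exploits that a "first" edge is stable under mild random perturbation, an idea related to the decision list compression of Lovett, Wu, and Zhang [14].

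**Lemma 2.** *Let $\mathcal Z_y$ be the family of transversals assigned to $y$. Fix $R,R'$ and let $r=|R|+|R'|$. Summing over the labels with these two sets,*
$$\sum_y|\mathcal Z_y|^{1/q}\le(16w)^{m/q}\,\big(4L^{12}w'/w\big)^t\,e^{\kappa r/4}.$$

**Proof.** Put $\rho=w^{-1/q}$ and $\rho'=\rho w/w'$, and note that $L^{-12}\le\rho\le L^{-6}$. Let $X$ contain each colored vertex with probability $\rho$ and each free vertex with probability $\rho'$, independently. Let $X^\cap$ be the intersection of $q$ independent copies of $X$. Its inclusion probabilities are $\rho^q=1/w$ and $\rho'^q\le1/w'$.

For $Z\in\mathcal Z$, choose one private edge per vertex. Consider the event that $X^\cap$ contains $Z$ and no other vertex of these $m+t$ edges. Since $(1-1/w)^w(1-1/w')^{w'}\ge1/16$, its probability is at least $\rho^{qm}\rho'^{\,qt}16^{-(m+t)}$. On this event, every transversal inside $X^\cap$ contains $Z$. The events for distinct $Z$ are therefore disjoint.

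If $X^\cap$ contains a member of $\mathcal Z_y$, then so does each of the $q$ copies. It follows that
$$\Pr[X\text{ contains a member of }\mathcal Z_y]\ge|\mathcal Z_y|^{1/q}\rho^m\rho'^{\,t}\,16^{-(m+t)/q}.\tag{3}$$

Let $C_j$ be the edge that $y$ lists for $j$, let $z_j$ be its vertex of color $j$, and put $F_y=\bigcup_{j\in R\cup R'}(C_j\setminus\{z_j\})$. Every member of $\mathcal Z_y$ avoids $F_y$. So the event $X\cap F_y=\emptyset$ is independent of the event in (3). Its probability is at least
$$(1-\rho)^{wr}(1-\rho')^{w'r}\ge e^{-4\rho wr}\ge e^{-\kappa r/4}.$$

Suppose both events occur, with $Z\in\mathcal Z_y$ contained in $X$. We claim that $C_j$ is the first edge whose intersection with $X$ is a single vertex of color $j$. Indeed, $C_j\cap X=\{z_j\}$. Any edge with this property meets $Z\subseteq X$, so it is a private edge of $z_j$ and cannot precede $C_j$.

Thus $X$ determines $y$, and the joint events for distinct labels are disjoint. Summing their probabilities, and using $\rho^{-m}=w^{m/q}$ and $16^{1/q}/\rho'\le4L^{12}w'/w$, proves the lemma. ∎

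**Theorem 3.** *Let $w'\ge w\ge e^{50}$. A $(w,w')$-thin hypergraph with $m$ colors has at most*
$$(t+1)\binom{m+t}{t}\Lambda^t(1+\beta)^m$$
*rainbow minimal transversals with at most $t$ free vertices.*

**Proof.** We first bound $|\mathcal Z|$. Write $|\mathcal Z_y|=|\mathcal Z_y|^{1-1/q}\,|\mathcal Z_y|^{1/q}$. By Lemma 1 and $q\ge2$, the first factor is at most
$$\binom{m+t}{t}w'^{\,t}(w/e)^{m-m/q}e^{5m/L-\kappa r/2}.$$
For fixed $R,R'$, Lemma 2 and $16e<e^4$ now yield
$$\sum_y|\mathcal Z_y|\le\binom{m+t}{t}\Lambda^t(w/e)^m e^{4m/q+5m/L}\,e^{-\kappa r/4}.$$
The sum of $e^{-\kappa r/4}$ over all $R,R'$ is $(1+e^{-\kappa/4})^{2m}\le e^{m/L}$. Hence $|\mathcal Z|\le\binom{m+t}{t}\Lambda^t\beta^m$.

A rainbow minimal transversal with color set $M\subseteq[m]$ remains a minimal transversal when the vertices of all other colors are removed from the edges. Apply the bound just proved for every $M$ and every number $t'\le t$ of free vertices. The theorem follows from $\sum_M\beta^{|M|}=(1+\beta)^m$. ∎

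## 4 Parameter number $\ell$ of columns

We turn Theorem 3 into an algorithm by Berge's method of adding constraints one at a time [1], run depth-first as by Kavvadias and Stavropoulos [10]. Labels occur only in the analysis. For use in Section 5, we allow a few changes outside the main set $J$ of columns.

**Lemma 4.** *Let $w'\ge w=d+1\ge e^{50}$, let $J,I\subseteq[\ell]$ be disjoint, and let $0\le t\le \ell$. Let $x\in(\Sigma\cup\{\diamond\})^\ell$ have dummies on all of $J$ and differ from each row in at most $w'/2$ columns of $I$. In polynomial space and in time*
$$O^*\Big(\binom{|J|+2t}{2t}\Lambda^{2t}(1+\beta)^{|J|}\Big),$$
*one can output a list of feasible vectors with the following property.*

*Suppose a feasible vector $v$ arises from $x$ by changing some entries in $J$ and exactly $t$ entries in $I$ to symbols of $\Sigma$. Then the list contains a vector $v'$ with $v'[j]\in\{x[j],v[j]\}$ for all $j$.*

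**Proof.** Create vertices $(j,\sigma)$ for $j\in J\cup I$ and $\sigma\in\Sigma$, and vertices $(j,\bullet)$ for $j\in I$. A vertex with $j\in J$ has color $j$, and all others are free.

Call a vertex set $Z$ *admissible* if it assigns at most one symbol of $\Sigma$ to each column and touches at most $t$ columns of $I$. Admissible sets are rainbow and have at most $2t$ free vertices, and their subsets are admissible. Let $x_Z$ arise from $x$ by writing in the assigned symbols.

Let $f_i$ count the mismatches between $x$ and row $i$ outside $J\cup I$. Put
$$A_i=\{(j,\mathbf S[i,j]):j\in J\cup I,\ \mathbf S[i,j]\notin\{*,x[j]\}\},\qquad B_i=\{(j,\bullet):j\in I,\ \mathbf S[i,j]\ne x[j]\}.$$
Every admissible $Z$ satisfies
$$\delta(x_Z,\mathbf S[i])\le f_i+|A_i\setminus Z|+t-|B_i\cap Z|.\tag{4}$$
To see this, consider a mismatch in a column $j\in J\cup I$. If $\mathbf S[i,j]\ne x[j]$, then it is counted by $A_i\setminus Z$. Otherwise $j$ is a touched column of $I$ with $(j,\bullet)\notin B_i$, and there are at most $t-|B_i\cap Z|$ such columns.

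For $v$ as in the statement, let $Z_v$ contain $(j,v[j])$ for each changed column $j$, and $(j,\bullet)$ for each changed column in $I$. Then $Z_v$ is admissible, $x_{Z_v}=v$, and (4) holds with equality. It thus suffices to output $x_Z$ for all inclusion-minimal admissible sets $Z$ satisfying
$$|(A_i\cup B_i)\setminus Z|\le s_i:=d_i-f_i-t+|B_i|\qquad\text{for all }i.$$
If some $s_i$ is negative, there is no such set.

*Stages.* Start with sets $T_i=\emptyset$. In each stage, add one vertex of $A_i\cup B_i$ to one set $T_i$, exhausting $B_i$ before using $A_i$. After polynomially many stages, $T_i=A_i\cup B_i$ for all $i$. An admissible $Z$ is *good* at a stage if $|T_i\setminus Z|\le s_i$ for all $i$.

For a fixed stage, form the hypergraph whose edges are, for each $i$, the $(s_i+1)$-subsets of $T_i$ with at most $d+1$ vertices from $A_i$. It is $(w,w')$-thin, and every good set is a transversal.

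Conversely, let $Z$ be admissible with $|T_i\setminus Z|>s_i$. Select $s_i+1$ vertices of $T_i\setminus Z$, preferring those of $B_i$. If any vertex of $A_i$ is needed, then $B_i\subseteq T_i$ and at least $|B_i|-t$ vertices of $B_i$ were selected. So at most $s_i+1-|B_i|+t\le d+1$ come from $A_i$, and $Z$ misses an edge.

Hence the minimal good sets are minimal transversals, and Theorem 3 bounds their number at every stage. The hypergraph itself is never constructed.

*Enumeration.* Initially the only minimal good set is $\emptyset$. Let $Z'$ be a minimal good set after $T_i$ has grown, and let $Z\subseteq Z'$ be any minimal good set of the preceding stage. If $Z$ is still good, then $Z'=Z$. Otherwise $|T_i\setminus Z|=s_i+1$, and $Z'$ contains some $z\in T_i\setminus Z$. Then $Z\cup\{z\}$ is good and so equals $Z'$.

Define the *parent* of $Z'$ as the minimal good set of the preceding stage obtained from $Z'$ by greedily deleting vertices in a fixed order. A child has at most one more vertex than its parent, so all children can be found in polynomial time. Depth-first search now visits each minimal good set of each stage once, using polynomial space. ∎

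**Corollary 5.** *ConRMC can be solved in $O^*(\gamma_d^{\,\ell})$ time, and MinLRMC in $O^*(\gamma_d^{\,k})$ time.*

**Proof.** For $d+1\ge e^{50}$, apply Lemma 4 with $J=[\ell]$, $I=\emptyset$, $t=0$, $x=\diamond^\ell$, and $w'=w$. Note that $1+\beta=(1+O(\ln L/L))\,d/e$. For smaller $d$, the $O^*((d+1)^\ell)$ algorithm of [11] meets the bound.

For MinLRMC, follow [11] and try each row as the center. Its known entries are fixed, which leaves a ConRMC instance with at most $k$ columns and distance bounds at most $d$. ∎

## 5 Combined parameter $d+k$

We need the search tree of [7, 11] with a depth limit. The procedure $\mathrm{Branch}(x,s)$ outputs $x$ if it is feasible. Otherwise, if $s>0$, it picks a row $i$ with $\delta(x,\mathbf S[i])>d_i$ and $d_i+1$ mismatching columns. For each such column $j$, it recurses with depth limit $s-1$ after setting $x[j]:=\mathbf S[i,j]$. This takes $O^*((d+1)^s)$ time.

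Let $v$ be a minimal solution, and let $x\preceq v$ differ from $v$ in at most $s$ columns. Then $\mathrm{Branch}(x,s)$ outputs $v$. Indeed, if $x\ne v$, then $x$ is infeasible. The vector $v$ agrees with row $i$ in one of the $d_i+1$ chosen columns, so one branch moves closer to $v$.

Algorithm 1 uses this procedure only up to depth $N-h$, where $h=\lceil N/\ln(d+1)\rceil$. We will see that any remaining minimal solution makes nearly all its changes in the columns where one fixed row differs from $u$. Lemma 4 then applies. This step adapts the counting behind the halving lemma of Ma and Sun [15].

> **Algorithm 1** Listing the minimal solutions of ConRMC
>
> 1. If $u$ is feasible, output $u$ and stop. If some $|D_i|>2N$, stop.
> 2. Choose a row $p$ with $\delta(u,\mathbf S[p])>d_p$. Put $D=D_p$ and $I=[\ell]\setminus D$.
> 3. For each $G\subseteq D$ with $|G|\le h$ on which $\mathbf S[p]$ has no missing entry:
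>    - (a) Let $u_G$ equal $\mathbf S[p]$ on $G$ and $u$ elsewhere. Call $\mathrm{Branch}(u_G,N-h)$.
>    - (b) For each $K\subseteq D\setminus G$ with $|K|\le h$ and each $0\le t\le\min\{h,d\}$, put $J=D\setminus(G\cup K)$. If $|J|+2t\le N$, apply Lemma 4 with $w'=4N$, where $x$ is $u_G$ with dummies written on $J$.

**Theorem 6.** *Over any alphabet, ConRMC can be solved deterministically in polynomial space and in time*
$$O^*\bigg(\Big(\Big(1+O\Big(\frac{\log\log d}{\log d}\Big)\Big)\frac de\Big)^{d+k}\bigg).$$
*Within the same bounds, one can output a list of feasible vectors that contains every minimal solution.*

**Proof.** If $w=d+1<e^{50}$, then $\mathrm{Branch}(u,N)$ meets the bound. Otherwise we run Algorithm 1. Step 1 is correct by Section 2. Lemma 4 is applicable because $x$ equals $u$ on $I$ and every $|D_i|\le2N$. All outputs are feasible.

Let $v$ be a minimal solution, and let $E$ be the set of columns where $v$ and $u$ differ. Then $|E|\le N$. Put $G^*=\{j\in D:v[j]=\mathbf S[p,j]\}\subseteq E$. Consider an iteration with $G\subseteq G^*$ and $|G|=\min\{h,|G^*|\}$. We have $u_G\preceq v$, so Step 3(a) finds $v$ if $|E\setminus G|\le N-h$.

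Assume therefore that $|E\setminus G|>N-h$. Then $|G|<h$, and so $G=G^*$. Put
$$K=D\setminus E,\qquad J=(D\cap E)\setminus G,\qquad t=|E\setminus D|.$$
We check that Step 3(b) considers this choice.

- The vector $v$ differs from $\mathbf S[p]$ on $K$ and on $E\setminus G$. Thus $|K|+|E\setminus G|\le N$, which gives $|K|<h$.
- The vectors $u$, $\mathbf S[1]$, and $\mathbf S[p]$ have the same entries from $\Sigma$ on $I$. Hence $t\le d$.
- We have $\delta(v,\mathbf S[p])=\delta(u,\mathbf S[p])-|G|+t$. Since $\delta(v,\mathbf S[p])\le d_p<\delta(u,\mathbf S[p])$, it follows that $t<|G|<h$.
- Consequently, $|J|+2t\le|J|+t+|G|=|E|\le N$.

Lemma 4 outputs a feasible $v'$ with $v'[j]\in\{x[j],v[j]\}$ for all $j$. Overwriting its dummies in $J$ by the entries of $u$ gives a feasible vector $\preceq v$, which must be $v$. As $v$ differs from $u$ on all of $J$, there was no such dummy. Hence $v'=v$.

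It remains to bound the running time. With $L=\ln w$, we have $N/L\le h\le2N/L$. There are at most $(2eN/h)^h=L^{O(h)}$ choices for each of $G$ and $K$. Each call in Step 3(a) costs $O^*(w^{N-h})$, and $w^{N-h}\le(w/e)^N$.

Since $|J|\le N-2t$, each call in Step 3(b) costs
$$O^*\Big(\binom N{2t}(\Lambda/\beta)^{2t}(1+\beta)^N\Big),\qquad\text{where}\quad\Lambda/\beta\le64e\,L^{12}(N/w)^2.$$
For $t\ge1$, we use $t<w$ and $t\le h\le N$ to obtain
$$\binom N{2t}(\Lambda/\beta)^{2t}\le L^{O(t)}(eN/t)^{6t}\le L^{O(h)}(eN/h)^{6h}=L^{O(h)}.$$
For $t=0$ this factor is one. The total time is thus $O^*(L^{O(h)}(1+\beta)^N)$. The theorem follows because $L^{O(h)}=\exp(O(N\ln L/L))$. ∎

Setting $k=0$ and using $d!\ge(d/e)^d$ gives the following.

**Corollary 7.** *Closest String over any alphabet can be solved deterministically in $O^*(d!\cdot2^{o(d)})$ time.*

The base $d/e$ cannot be lowered for listing, whatever the ratio of $k$ to $d$.

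**Proposition 8.** *For all $d,k\ge0$, some MinRMC instance has at least $((d+1)/e)^{d+k+1}$ minimal solutions.*

**Proof.** Let $n=\ell=d+k+1$ and $\Sigma=[\ell]$. Row $i$ has symbol $i$ in columns $i,\dots,i+d$, taken modulo $\ell$. Its other $k$ entries are missing.

A vector is feasible exactly if, for every $i$, it has symbol $i$ in one of these columns. So the feasible vectors are permutations, and their number is the permanent of a $0/1$-matrix with all row and column sums $d+1$. A doubly stochastic $\ell\times\ell$ matrix has permanent at least $\ell!/\ell^\ell\ge e^{-\ell}$ [5]. This gives at least $((d+1)/e)^\ell$ feasible vectors.

All of them are minimal. Two distinct permutations differ in at least two columns, whereas a permutation agrees with $u\in\{1,\diamond\}^\ell$ in at most one. ∎

## 6 Constant radius

For constant $d$, deciding may be much easier than listing. We record this short consequence of recent work, on which none of the preceding results depends.

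We use the solution-preserving sparsification of Kundu et al. [12, Section 6 and Appendix B] in the following form. Fix $w$ and $\eta>0$. Given $k$ and a hypergraph $\mathcal H$ with edges of size at most $w$, one can compute in $O^*(2^{\eta k})$ time a list of hypergraphs, each with $O(k)$ edges of size at most $w$. A set of at most $k$ vertices is a transversal of $\mathcal H$ if and only if it is a transversal of a member of the list.

**Proposition 9.** *Assume, as reported in [16], that SAT with $m$ variables and fixed clause width is solvable in $O^*(2^{\eta m})$ time for every $\eta>0$. Then for fixed $d$ and $\varepsilon>0$, ConRMC is solvable in $O^*(2^{\varepsilon k})$ time over any alphabet. The polynomial factor depends on $d$ and $\varepsilon$.*

**Proof.** Let $P$ be the set of columns where $\mathbf S[1]$ has missing entries. Try the at most $(\ell|\Sigma|+1)^d$ possibilities for the solution outside $P$. Let $f_i$ be the number of mismatches with row $i$ there, and discard the choice if some $f_i>d_i$.

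Take as edges, for each $i$, all $(d_i-f_i+1)$-subsets of $\{(j,\mathbf S[i,j]):j\in P,\ \mathbf S[i,j]\ne*\}$. The choice extends to a solution exactly if some transversal uses each column at most once. Such a transversal has size at most $k$.

Sparsify with $\eta=\varepsilon/2$. For each resulting hypergraph, write one variable per vertex occurring in an edge, one positive clause per edge, and one negative 2-clause per pair of these vertices in the same column. This formula has $O(k)$ variables and fixed width, so it can be decided in $O^*(2^{\varepsilon k/2})$ time. ∎

## 7 Conclusion

We lowered the alphabet-independent base for ConRMC and Closest String by an asymptotic factor of $e$, and showed that the new base is optimal for listing minimal solutions. Three questions remain open.

- Can Closest String be *decided* in $O^*((cd)^d)$ time for some $c<1/e$? By Proposition 8, such an algorithm cannot visit all minimal solutions.
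- Can the error term in Theorem 3 be reduced to the $O(\log w/w)$ of Bregman's bound? This would be a step towards an improvement for moderate radii.
- Can the running time of Theorem 6 be made linear in the number of rows, as it is in [11]?
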